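\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\opt}{T_{\mathrm{opt}}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\last}{\hat\theta}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\renewcommand{\paragraph}[1]{\vspace{0.5em}\noindent\textbf{#1}\;}

\begin{document}
\title{Spillback and the Price of Anarchy on Saturated Graphs:
A Counterexample and a Short Proof of a Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Spillback and the Price of Anarchy on Saturated Graphs}
\institute{}
\maketitle

\begin{abstract}
Flows over time with spillback describe traffic in which a congested road can
obstruct the roads that feed it. Israel and Sering state that on saturated
graphs the \emph{price of anarchy} (PoA) of this model is at most
$\frac{\cc\eu}{\cc\eu-1}$, provided that the minimal spillback factor $\cc$
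exceeds $\frac1\eu$. We show that this statement is false in general: there is a
saturated graph with $\cc=0.95$ whose PoA exceeds $1.638$, whereas the stated
bound is below $1.632$.

On the positive side, we give a short proof of the stated bound for equilibria
in which no waiting time decreases or no spillback factor increases. For
arbitrary equilibria, still assuming saturation and $\cc>\frac1\eu$, we prove it
with an additional term proportional to the average number of shrinking queues
that a particle passes. The proof applies one summation identity twice and uses
neither phases nor path decompositions.
\end{abstract}

\section{Introduction}
Drivers pick their routes to get home early and give little thought to the delay
they cause for others. The \emph{price of anarchy} (PoA) measures the resulting
loss. In this paper it compares the time that selfish users need to move a given
amount of traffic through a network with the time that a central planner needs.

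In \emph{flows over time with spillback}, traffic is a fluid that queues at the
end of an edge whenever it cannot leave fast enough. An edge that accepts no
additional traffic slows down the edges in front of it. The fraction of their
outflow capacity that remains usable is called the \emph{spillback factor}. The
PoA is unbounded in this model, so it is natural to ask for a bound in terms of
these factors. The main theorem of Israel and Sering gives one for
\emph{saturated graphs}, in which an optimal flow uses all of the outflow
capacity and the whole network inflow rate. We write $\eu$ for Euler's number.

\begin{quote}
\textbf{Statement (S)} \cite[Theorem~5]{IS}. If the graph is saturated and the
smallest spillback factor $\cc$ occurring in any Nash flow over time satisfies
$\cc>\frac1\eu$, then the PoA is at most $\frac{\cc\eu}{\cc\eu-1}$.
\end{quote}

Our aim was a simpler proof of (S) at full strength. No such proof exists,
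because (S) is false. The argument in~\cite{IS} bounds a weighted sum from below
by replacing every weight, which is a spillback factor, with the smallest one.
The summands, however, are derivatives of waiting times, and these are negative
when queues shrink. We turn this gap into a counterexample and give a short proof
of a corrected theorem.

\paragraph{Related work.}
Optimal flows over time go back to Ford and Fulkerson~\cite{FF}. Koch and
Skutella~\cite{KS} described the structure of equilibria under deterministic
queuing, and Sering and Vargas Koch~\cite{SV} added spillback to this theory.
Ziemke et al.~\cite{ZSN} showed that equilibria with spillback need not reach a
steady state.

Without spillback, Bhaskar et al.~\cite{BFA} proved the bound
$\frac{\eu}{\eu-1}$ on saturated graphs. The logarithmic estimate for the growth
of queues originates in their proof, which is the one adapted in~\cite{IS}.
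Correa et al.~\cite{CCO} obtained the same bound assuming only that the optimal
flow uses the whole inflow rate. Theirs is the simplest earlier proof that we
know, and we follow its plan: bound the loss of the equilibrium by the queues
that the last particle sees, and then bound the growth of these queues. The same
total queue volume appears in the potential function of Cominetti et
al.~\cite{CCOl}. The remaining assumption in~\cite{CCO} can be dropped under a
monotonicity conjecture, on which Chen et al.~\cite{CDW} recently made progress.
Our counterexample does not affect any of the results without spillback.

\paragraph{Contribution and outline.}
Section~\ref{sec:model} describes the model. In Section~\ref{sec:lower} we
construct a saturated graph with $\cc=0.95$ that violates (S). In
Section~\ref{sec:upper} we consider games whose optimal flow uses the whole
inflow rate, which include all games on saturated graphs. For a Nash flow over
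time $f$ whose spillback factors are at least $\cc>\frac1\eu$, we bound the ratio
of the completion times by
\[
\frac{T_f}{\opt}\le
\frac{\cc\eu}{\cc\eu-1}+k_f\cdot\frac{\eu\,(\cc-1-\ln\cc)}{\cc\eu-1},
\]
where $k_f$ is the average number of shrinking queues that a particle passes. The
second term can be omitted if no waiting time decreases or if no spillback factor
increases.

The proof consists of two short lemmas, which replace Lemmas~3--8 of~\cite{IS}.
What shortens it relative to~\cite{BFA,CCO,IS} is that the logarithms of the
derivatives of the arrival times serve as a vertex potential. This removes the
path decompositions and the auxiliary inequality along paths
(Claim~12 in the conference version of~\cite{CCO}), and it accommodates negative
summands. Section~\ref{sec:conclusion} lists open questions.

\section{The Model}\label{sec:model}
We use the model of~\cite{SV} with the notation of~\cite{IS}.

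\paragraph{Flow dynamics.}
Let $G=(V,E)$ be a directed graph, possibly with parallel edges, with a sink $t$
and a source $s$ from which all vertices can be reached. The network is empty at
time $0$, and from then on flow enters at $s$ with rate $r_0>0$. An edge $e$ has
a transit time $\tau_e\ge0$, in- and outflow capacities $\nu_e^+,\nu_e^->0$ and a
storage capacity $\sigma_e\in(\nu_e^+\tau_e,\infty]$. Directed cycles have
positive transit time. No edge enters $s$, and the edges leaving $s$ have
$\nu_e^+>r_0$ and $\sigma_e=\infty$.

A \emph{flow over time} $f$ consists of bounded measurable in- and outflow rates
$f_e^+,f_e^-\ge0$ that conserve flow at all vertices other than $t$, with supply
$r_0$ at $s$. Their integrals from time $0$ are $F_e^+$ and $F_e^-$, and the
\emph{queue} $z_e(\theta)\coloneqq F_e^+(\theta-\tau_e)-F_e^-(\theta)$ must be
non-negative. An edge is \emph{full} when $F_e^+-F_e^-$ reaches $\sigma_e$. Put
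\begin{align*}
b_e^+(\theta)&\coloneqq
\begin{cases}\min\{f_e^-(\theta),\nu_e^+\}&\text{if $e$ is full at time $\theta$,}\\
\nu_e^+&\text{otherwise,}\end{cases}\\
b_e^-(\theta)&\coloneqq
\begin{cases}\nu_e^-&\text{if $z_e(\theta)>0$,}\\
\min\{f_e^+(\theta-\tau_e),\nu_e^-\}&\text{otherwise.}\end{cases}
\end{align*}
An edge is \emph{exhausted} if $f_e^+=b_e^+$ and \emph{throttled} if
$f_e^-<b_e^-$. The flow is \emph{feasible} if the following hold at all times.
\begin{itemize}
\item \emph{Inflow:} $f_e^+\le b_e^+$ for every edge $e$.
\item \emph{Fair allocation:} each vertex $v$ has a number $c_v\in(0,1]$ such
that $f_e^-=\min\{b_e^-,c_v\nu_e^-\}$ for all edges $e$ entering $v$.
\item \emph{No slack:} if an edge entering $v$ is throttled, then at least one
edge leaving $v$ is exhausted.
\item \emph{No deadlock:} the full edges contain no cycle.
\end{itemize}
The largest admissible $c_v$ at time $\theta$ is the \emph{spillback factor}
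$c_v(\theta)$. It equals $1$ unless an edge entering $v$ is throttled.

\paragraph{Nash flows over time.}
Flow entering $e$ at time $\theta$ has the \emph{waiting time}
$q_e(\theta)\coloneqq\min\{q\ge0: F_e^-(\theta+\tau_e+q)=F_e^+(\theta)\}$. The
\emph{particle} $\theta$ starts at time $\theta$, and its \emph{earliest arrival
times} are
\[
\ell_s(\theta)=\theta,\qquad
\ell_v(\theta)=\min_{e=uv}\ \ell_u(\theta)+\tau_e+q_e(\ell_u(\theta))
\quad\text{for }v\ne s.
\]
Edges attaining the minimum are \emph{active} for $\theta$. A feasible flow is a
\emph{Nash flow over time} if, up to a null set, flow enters an edge $e=uv$ only
at times $\ell_u(\theta)$ such that $e$ is active for $\theta$.

We take two basic properties of Nash flows over time from~\cite{SV}. The
functions $\ell_v$ are non-decreasing and Lipschitz continuous. Moreover,
$F_e^+(\ell_u(\theta))=F_e^-(\ell_v(\theta))$ for each edge $e=uv$, and these
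common values $x_e(\theta)$ form a static $s$-$t$ flow of value $r_0\theta$. Thus
for almost all $\theta$ the derivative $x'(\theta)$ is a static flow of value
$r_0$ with
\begin{equation}\label{eq:chain}
x_e'=f_e^+(\ell_u)\,\ell_u'=f_e^-(\ell_v)\,\ell_v'.
\end{equation}

\paragraph{Games, optimal flows and the price of anarchy.}
A \emph{temporal routing game} $\Gamma$ is a network together with a volume
$M>0$. Its last particle is $\last\coloneqq M/r_0$, and a Nash flow over time $f$
has the \emph{completion time} $T_f\coloneqq\ell_t(\last)$. By~\cite{FF}, the
largest volume that a planner can deliver by time $H$ is the maximum of
$H|y|-\sum_e\tau_ey_e$ over the static $s$-$t$ flows $y$ with value $|y|\le r_0$
and $y_e\le\min\{\nu_e^+,\nu_e^-\}$. The optimal completion time $\opt$ is the
horizon for which this maximum equals $M$. A maximizer $y$ is the \emph{static
flow underlying the quickest flow}, so
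\begin{equation}\label{eq:opt}
|y|\,\opt=M+\sum_{e\in E}\tau_ey_e.
\end{equation}
The graph is \emph{saturated} if $|y|=r_0$ and $y_e=\nu_e^-$ for all $e$.
Finally, $\PoA(\Gamma)\coloneqq\sup_fT_f/\opt$, where $f$ ranges over all Nash
flows over time.

\paragraph{Further notation.}
Given a Nash flow over time and an edge $e=uv$, we denote the waiting time and
the spillback factor seen by particle $\theta$ by
\[
w_e(\theta)\coloneqq q_e(\ell_u(\theta))\qquad\text{and}\qquad
\gamma_e(\theta)\coloneqq c_v(\ell_v(\theta)).
\]
The first particle meets no queue, so $w_e(0)=0$. Let
$g_e\coloneqq\ell_v-\ell_u-\tau_e$. Then $w_e=\max\{0,g_e\}$, where ``$\ge$''
follows from the definition of $\ell_v$ and ``$\le$'' from
$F_e^+(\ell_u)=F_e^-(\ell_v)$. For almost all $\theta$ we have (cf.~\cite{SV})
\begin{equation}\label{eq:rates}
x_e'=0\ \text{ if }g_e<0,\qquad\qquad
x_e'=\gamma_e\nu_e^-\ell_v'\ \text{ if }g_e>0.
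\end{equation}
Indeed, if $g_e<0$, then $F_e^+(\ell_u)=F_e^-(\ell_v)\le F_e^+(\ell_v-\tau_e)$
shows that $x_e$ is constant just left of $\theta$. If $g_e>0$ and $\ell_v'>0$,
then slightly later particles are waiting on $e$ at time $\ell_v(\theta)$. Hence
the outflow rate at that time is $\gamma_e\nu_e^-$, and \eqref{eq:chain} applies.
If $\ell_v'=0$, both sides vanish.

We also use that, by flow conservation, every static $s$-$t$ flow $\xi$ and every
vertex potential $\pi\in\R^V$ satisfy
\begin{equation}\label{eq:sum}
\sum_{e=uv\in E}\xi_e\,(\pi_v-\pi_u)=|\xi|\,(\pi_t-\pi_s).
\end{equation}

\section{A Lower Bound on the Price of Anarchy}\label{sec:lower}
This section refutes (S). We describe the network, state its equilibrium and its
optimum in two lemmas, and then compare them. The lemmas are proved in
Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
There is a temporal routing game $\Gamma$ on a saturated graph whose minimal
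spillback factor, taken over all Nash flows over time, vertices and times, is
$\cc=\frac{19}{20}$, and for which
$\PoA(\Gamma)>1.638>1.632>\frac{\cc\eu}{\cc\eu-1}$.
\end{theorem}

The flow passes a long chain of bottlenecks of two alternating kinds. The first
kind holds back the early particles and then releases the late ones at full rate,
so that the queue is gone just as the last particle arrives. The late particles
now travel closely enough together to jam the second kind, which is wider. Thus
the last particle waits on wide edges, and this is where waiting is most costly
compared with the optimum.

\paragraph{The network.}
Let $r_0=M=1$. Fix a positive integer $n$ and rational numbers $0<\cc<1<\beta$
with $\cc\beta^2<1$, and put
\[
\alpha\coloneqq\frac{\cc\beta}{1+\cc\beta},\qquad
p_j\coloneqq\frac{2-\cc}{\cc}\,\beta^j,\qquad
h_j\coloneqq\Bigl(\frac1{\cc\beta^2}-1\Bigr)\frac1{p_j}.
\]
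A \emph{gate of width $\nu$} from $u$ to $v$ has an inner vertex $m$ and three
edges of transit time $0$:
\begin{itemize}
\item an \emph{entry edge} $um$ with outflow capacity $\nu$,
\item a \emph{main edge} $mv$ with in- and outflow capacity $\cc\nu$,
\item a \emph{spare edge} $mv$ with outflow capacity $(1-\cc)\nu$.
\end{itemize}
All edges of our network except the main edges have inflow capacity $2$, and all
storage capacities are infinite.

Take vertices $s=v_{-1},u_0,v_0,\dots,u_n,v_n=t$. For $0\le j\le n$, insert a
gate $A_j$ of width $1/p_j$ from $v_{j-1}$ to $u_j$ and a gate $B_j$ of width
$1/(\cc\beta^2p_j)=1/p_j+h_j$ from $u_j$ to $v_j$. The intended arrival times are
the continuous functions $L_v$ with $L_v(0)=0$ and the following slopes.
\[
\begin{array}{c|ccc}
&\quad\text{early: }[0,\alpha)\quad&\quad\text{late: }[\alpha,1)\quad&\quad[1,\infty)\quad\\\hline
s&1&1&1\\
u_j&p_j/\cc&p_j&1\\
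v_j&p_j/\cc&\beta^2p_j&1
\end{array}
\]
The inner vertex of a gate gets the same function as the end of that gate.

Every gate from $u$ to $v$ satisfies $L_v\ge L_u$. For $A_0$ and all $B_j$ the
table shows this directly. For $A_j$ with $j\ge1$, the difference $L_v-L_u$ first
rises by $\alpha p_{j-1}(\beta-1)/\cc$ and then falls by
$(1-\alpha)\beta p_{j-1}(\beta-1)$. These amounts are equal by the choice of
$\alpha$, so $L_v(1)=L_u(1)$.

Next we add edges, called \emph{bypasses}, that make $\nu^-$ a static $s$-$t$
flow of value $1$. For $0\le j\le n$, a bypass from $v_{j-2}$ to $u_j$ with
outflow capacity $h_j$ balances $u_j$; here $v_{-2}\coloneqq s$. For $-1\le j<n$,
a bypass from $v_j$ to $t$ takes the surplus that remains at $v_j$. This surplus
is positive, because
\[
\frac1{p_{j+1}}+h_{j+2}<\frac1{p_j}+h_j\quad(j\ge0),\qquad
\frac1{p_0}+h_0+h_1<\frac{1+2(1/\cc-1)}{p_0}=1.
\]
A bypass $e=uv$ has transit time $\tau_e\coloneqq L_v(1)-L_u(1)$. By the table,
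$L_v-L_u$ is non-decreasing along every bypass (note that
$\beta^2p_{j-2}=p_j$). Hence $\tau_e\ge0$ and
\begin{equation}\label{eq:bypass}
L_u(\theta)+\tau_e\ge L_v(\theta)\quad\text{for all }\theta,
\text{ with equality for }\theta\ge1.
\end{equation}
The resulting graph is acyclic, and all finite data are rational.

\paragraph{Equilibrium and optimum.}
By \eqref{eq:bypass}, no particle gains from taking a bypass, so the whole volume
$M$ may stay in the chain of gates. A planner uses every edge.

\begin{lemma}\label{lem:nash}
The network has a Nash flow over time with $\ell_v=L_v$ for all $v\in V$. The
minimal spillback factor over all its Nash flows over time is $\cc$.
\end{lemma}

Let $T\coloneqq L_t(1)$. Let $W$ be the sum of $\nu\,(L_v(1)-L_u(1))$ over all
gates, where a gate has width $\nu$ and leads from $u$ to $v$.

\begin{lemma}\label{lem:optimum}
If $W<1$, then the graph is saturated and $\opt=T-W$.
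\end{lemma}

\begin{proof}[of Theorem~\ref{thm:lower}]
Only $A_0$ and $B_0,\dots,B_n$ contribute to $W$. The table gives
\[
T=\frac{2-\cc}{\cc}\,\beta^{n+1}\,\frac{1+\beta}{1+\cc\beta},\qquad
W=\frac{1+\beta}{1+\cc\beta}-\frac{\cc}{2-\cc}
+(n+1)\,\frac{1-\beta^{-2}}{\cc\,(1+\cc\beta)}.
\]
Choose $\cc=0.95$, $\beta=1.001$ and $n=800$. From
$\beta^{800}<\eu^{0.8}<2.2256$ we get $T<2.526$. Furthermore,
\[
W=1.02565\ldots-0.90476\ldots+0.86306\ldots\in(0.9839,\,0.9840).
\]
So $W<1$ and $W/T>0.3895$, and the two lemmas yield
\[
\PoA(\Gamma)\ge\frac{T}{T-W}>\frac1{0.6105}>1.638,
\]
whereas $\frac{\cc\eu}{\cc\eu-1}=1.63196\ldots$\qed
\end{proof}

\paragraph{The step that fails.}
At the end of the proof of \cite[Lemma~8]{IS}, it is asserted that
\begin{equation}\label{eq:wrong}
\cc_i\sum_{e\in E}\nu_e^-w_e'\le\sum_{e\in E}\gamma_e\nu_e^-w_e',
\end{equation}
where $\cc_i\ge\cc$ is the smallest spillback factor of the current phase. For
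the late particles of our example the two sums are $0.979\ldots$ and
$0.894\ldots$, respectively. The left-hand side thus exceeds $0.93$, and
\eqref{eq:wrong} fails. The negative summands come from the gates
$A_1,\dots,A_n$.

\section{Upper Bounds on the Price of Anarchy}\label{sec:upper}
We now prove the corrected theorem. Fix a temporal routing game and a Nash flow
over time $f$. We apply \eqref{eq:sum} first to the flow $y$ with the potential
$\ell$, and then to the flow $x'$ with the potential $\ln\ell'$.

\paragraph{Relation of the completion times.}
The first application charges the loss of $f$ to the waiting times of the last
particle.

\begin{lemma}[cf.~\cite{CCO}]\label{lem:gap}
If $|y|=r_0$, then $r_0\,(T_f-\opt)\le\sum_{e\in E}\nu_e^-w_e(\last)$.
\end{lemma}

\begin{proof}
By \eqref{eq:opt}, and by \eqref{eq:sum} with $\pi=\ell(\last)$,
\[
r_0\,(T_f-\opt)=r_0\,(T_f-\last)-\sum_{e\in E}y_e\tau_e
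=\sum_{e\in E}y_e\,g_e(\last).
\]
Now use $g_e\le w_e$ and $0\le y_e\le\nu_e^-$.\qed
\end{proof}

\paragraph{Growth of the waiting times.}
The second application limits how fast the waiting times grow. Let
$\varphi(\lambda)\coloneqq\lambda-1-\ln\lambda$. This function is non-negative
and decreasing on $(0,1]$, and $\varphi(1)=0$. It is the price for lowering the
weight of a summand that may be negative. The case $\lambda\equiv1$ of the next
lemma corresponds to the valid part of the proof of \cite[Lemma~8]{IS}.

\begin{lemma}\label{lem:growth}
For almost all $\theta$ and all $\lambda\in(0,1]^E$,
\[
\sum_{e\in E}\lambda_e\gamma_e\nu_e^-w_e'
\le\frac{r_0}{\eu}\,\ell_t'+\sum_{e\in E}\varphi(\lambda_e)\,x_e'.
\]
\end{lemma}

\begin{proof}
Put $\pi_v\coloneqq\ln\ell_v'$ if $\ell_v'>0$, and $\pi_v\coloneqq0$ otherwise.
We claim that every edge $e=uv$ satisfies
\begin{equation}\label{eq:edge}
\lambda_e\gamma_e\nu_e^-w_e'\le x_e'\,\bigl(\pi_v-\pi_u+\varphi(\lambda_e)\bigr).
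\end{equation}
Recall that the derivative of a Lipschitz function vanishes almost everywhere on
its zero set. If $x_e'=0$, then $w_e=0$ or $\ell_v'=0$ by \eqref{eq:rates}. In
both cases $w_e'\le0$, as required. If $x_e'>0$, then $\ell_u',\ell_v'>0$ by
\eqref{eq:chain} and $g_e\ge0$ by \eqref{eq:rates}. With
$\rho\coloneqq\ell_u'/\ell_v'$ we have
\[
\gamma_e\nu_e^-w_e'=x_e'\,(1-\rho):
\]
for $g_e>0$ this follows from \eqref{eq:rates}, and for $g_e=0$ both sides
vanish. Since $\lambda_e\rho\ge1+\ln(\lambda_e\rho)$, we get
$\lambda_e(1-\rho)\le\varphi(\lambda_e)-\ln\rho$, which gives \eqref{eq:edge}.

Now sum \eqref{eq:edge} over all edges. We have $\pi_s=0$, and $\ell_t'>0$
because $x'$ enters $t$. By \eqref{eq:sum}, the potential terms add up to
$r_0\ln\ell_t'\le r_0\ell_t'/\eu$.\qed
\end{proof}

\paragraph{The corrected bound.}
It remains to integrate. The average number of shrinking queues that a particle
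passes is
\[
k_f\coloneqq\frac1M\int_0^{\last}\sum_{e\,:\,w_e'(\theta)<0}x_e'(\theta)\diff\theta.
\]
It is at most $|V|-1$, since the support of $x'$ is acyclic by \eqref{eq:rates}.

\begin{theorem}\label{thm:upper}
Let $\Gamma$ be a temporal routing game with $|y|=r_0$, for example a game on a
saturated graph. Let $f$ be a Nash flow over time whose spillback factors are all
at least $\cc>\frac1\eu$. Then
\[
\frac{T_f}{\opt}\le\frac{\bigl(\cc+k_f\,\varphi(\cc)\bigr)\,\eu}{\cc\eu-1}.
\]
Moreover, $\frac{T_f}{\opt}\le\frac{\cc\eu}{\cc\eu-1}$ holds if on $[0,\last)$
\begin{enumerate}
\item[(a)] all waiting times $w_e$ are non-decreasing, or
\item[(b)] all spillback factors $\gamma_e$ are non-increasing.
\end{enumerate}
\end{theorem}

\begin{proof}
In Lemma~\ref{lem:growth} take $\lambda_e=\cc/\gamma_e\in[\cc,1]$ if $w_e'<0$,
and $\lambda_e=1$ otherwise. In both cases $\cc\,w_e'\le\lambda_e\gamma_ew_e'$.
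Integrating over $[0,\last]$ and using Lemma~\ref{lem:gap}, we obtain
\begin{equation}\label{eq:final}
\cc\,r_0\,(T_f-\opt)\le\cc\sum_{e\in E}\nu_e^-w_e(\last)
\le\frac{r_0}{\eu}\,T_f+k_f\,\varphi(\cc)\,M.
\end{equation}
As $M\le r_0\opt$ by \eqref{eq:opt}, the first bound follows. In case (a) we have
$k_f=0$.

In case (b), $\gamma_e-\cc$ is non-negative and non-increasing, while $w_e\ge0$
and $w_e(0)=0$. Integration by parts gives
$\int_0^{\last}(\gamma_e-\cc)\,w_e'\diff\theta\ge0$, that is,
$\cc\,w_e(\last)\le\int_0^{\last}\gamma_ew_e'\diff\theta$. So
Lemma~\ref{lem:growth} with $\lambda\equiv1$ yields \eqref{eq:final} without its
last term.\qed
\end{proof}

For $\cc=1$ we recover the bound $\frac{\eu}{\eu-1}$ of~\cite{BFA,CCO}. The two
lemmas also give the bound in (S) for every equilibrium on which the step
\eqref{eq:wrong} is valid throughout. In that case Lemma~\ref{lem:growth} with
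$\lambda\equiv1$ shows $\sum_e\nu_e^-w_e'\le r_0\ell_t'/(\cc\eu)$, which again
integrates to \eqref{eq:final} without its last term.

\section{Conclusions}\label{sec:conclusion}
On saturated graphs with $\cc>\frac1\eu$, an equilibrium can exceed the ratio
$\frac{\cc\eu}{\cc\eu-1}$, but only if some queue shrinks and some spillback
factor recovers. In terms of traffic, a junction that is blocked and then clears
sends out a dense platoon, which can congest a road that would have carried an
even stream.

Theorem~\ref{thm:lower} shows that the additional term in
Theorem~\ref{thm:upper} cannot simply be deleted. It does not show that the PoA
grows with $k_f$. Is the PoA on saturated graphs bounded by some function of
$\cc$ alone? If so, does the best such function tend to $\frac{\eu}{\eu-1}$ as
$\cc\to1$? We leave both questions open.

\appendix
\section{Proofs of Section~\ref{sec:lower}}\label{app:lower}
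We check both lemmas directly against the definitions of Section~\ref{sec:model}.

\begin{proof}[of Lemma~\ref{lem:nash}]
\emph{The flow.} We first specify a static $s$-$t$ flow $x'(\theta)$ of value $1$
for every $\theta\ge0$. For $\theta\ge1$ let $x'=\nu^-$. For $\theta<1$ the
bypasses carry nothing. In a gate of width $\nu$ with inner vertex $m$, the entry
edge then carries $1$, the main edge carries $\min\{1,\cc\nu L_m'\}$, and the
spare edge carries the rest.

Each $L_v$ is an increasing bijection of $[0,\infty)$. Taking derivatives from
the right, we can therefore define right-continuous step functions by
\[
f_e^+(L_u(\theta))\coloneqq\frac{x_e'(\theta)}{L_u'(\theta)},\qquad
f_e^-(L_v(\theta))\coloneqq\frac{x_e'(\theta)}{L_v'(\theta)}
\qquad\text{for }e=uv.
\]
These rates conserve flow because $x'$ does, and they satisfy
$F_e^+(L_u(\theta))=F_e^-(L_v(\theta))$. At time $L_m(\theta)$ the entry edge of
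a gate of width $\nu$ has the following outflow rate.
\[
\begin{array}{c|ccc}
&\quad\theta\in[0,\alpha)\quad&\quad\theta\in[\alpha,1)\quad&\quad\theta\ge1\quad\\\hline
A_j&\cc\nu&\nu&\nu\\
B_j&\cc^2\beta^2\nu&\cc\nu&\nu
\end{array}
\]
The main edge receives this rate up to the limit $\cc\nu$. The spare edge
receives the remainder, which is at most $(1-\cc)\nu$.

\emph{Feasibility.} No edge is ever full. As $\nu^-$ is an acyclic flow of value
$1$, the outflow capacities entering any vertex add up to at most $1$. In
particular, no rate exceeds $1$. Hence the inflow and no-deadlock conditions
hold.

Main edges, spare edges and bypasses satisfy
$f_e^-(\theta)=f_e^+(\theta-\tau_e)\le\nu_e^-$, for bypasses by
\eqref{eq:bypass}. They have no queue and are never throttled. So the factor $1$
is admissible at all vertices other than the inner ones.

Consider an entry edge $e=um$. From $L_m\ge L_u$ we get $z_e\ge0$. Moreover,
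$f_e^-\le b_e^-$ at all times. This is clear when $z_e>0$. When $z_e=0$, the
outflow rate cannot exceed the inflow rate, since both are right-continuous and
$z_e$ stays non-negative. The table leaves three cases.
\begin{itemize}
\item If the rate is $\nu$, then $f_e^-=b_e^-$ and the factor $1$ is admissible.
\item If the rate is $\cc^2\beta^2\nu$, we are in the early interval of $B_j$,
where $L_m=L_u$. There is no queue and the outflow equals the inflow, so again
$f_e^-=b_e^-$.
\item If the rate is $\cc\nu$, then $f_e^-=\min\{b_e^-,\cc\nu\}$. The factor
$\cc$ is admissible, and the main edge is exhausted.
\end{itemize}
This proves the fair allocation and no-slack conditions. In the third case the
spare edge stays empty. The model of~\cite{IS,SV} allows this, as the no-slack
condition requires only one exhausted edge.

\emph{Equilibrium.} Flow that enters an edge $e=uv$ of a gate at time
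$L_u(\theta)$ leaves it at time $L_v(\theta)$. For main and spare edges this
holds because $L_u=L_v$ and there is no queue. For entry edges it holds because
$F_e^+(L_u(\theta))=F_e^-(L_v(\theta))$ and $F_e^-$ is strictly increasing. On a
bypass the exit time is at least $L_v(\theta)$ by \eqref{eq:bypass}.

Every vertex other than $s$ is entered by an edge of a gate. Induction along a
topological order therefore gives $\ell_v=L_v$ for all $v$. The edges of the
gates are always active. The bypasses are used only by particles $\theta\ge1$,
for which they are active. Hence $f$ is a Nash flow over time.

\emph{The minimal spillback factor.} Consider an arbitrary feasible flow over
time in this network. At most one unit of flow per time arrives at any vertex, so
only main edges can be exhausted. Suppose that $c_m(\theta)<1$ at some vertex
$m$. By the no-slack condition, $m$ is the inner vertex of a gate, say of width
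$\nu$, whose entry edge is throttled and whose main edge is exhausted. Flow
conservation at $m$ gives $c_m(\theta)\,\nu\ge\cc\nu$. So all spillback factors
are at least $\cc$. Our flow attains this value in the early interval of $A_0$,
where the entry edge has a queue and outflow rate $\cc\nu$.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:optimum}]
Entry edges $e=uv$ have $\tau_e=0\le L_v(1)-L_u(1)$, and all other edges have
$\tau_e=L_v(1)-L_u(1)$. Hence every $s$-$t$ path has transit time at most $T-1$.
Also, \eqref{eq:sum} with $\xi=\nu^-$ and $\pi=L(1)$ gives
\[
\sum_{e\in E}\tau_e\nu_e^-=T-1-W.
\]
Let $H>T-1$. The static flow $\nu^-$ is feasible and has value $r_0=1$. For any
other feasible static flow $y$, the difference $\nu^--y$ is a non-zero,
non-negative flow in an acyclic graph. It is thus a positive combination of
$s$-$t$ paths, each with transit time less than $H$. So $\nu^-$ is the unique
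maximizer of $H|y|-\sum_e\tau_ey_e$, and the maximum is $H-(T-1-W)$.

This maximum equals $M=1$ for $H=T-W$, which exceeds $T-1$ because $W<1$.
Therefore $\opt=T-W$, and the static flow underlying the quickest flow is
$y=\nu^-$.\qed
\end{proof}

\end{document}
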